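# A Short Regret Proof for Memory Efficient Online Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret guarantee of MOML, the memory efficient online meta learning method of Acar, Zhu and Saligrama (2021). The meta model of MOML is an explicit function of the running sum and the latest difference of its stored gradients. Once this formula is substituted, the guarantee for adversarial convex losses follows by completing three squares. The argument needs no additional assumption, and it lowers the constant in the original bound from $3$ to $5/4$, which is optimal. The same formula gives a short proof of the guarantee for nonconvex IID tasks, also with smaller constants.

## 1. Introduction

In online meta learning (Finn et al., 2019), a learner commits to a meta model $\boldsymbol\theta^t\in\mathbb R^n$ in each round $t$. It then receives a task with a loss $f^t$ and an adaptation map $U^t$, and pays $\ell^t(\boldsymbol\theta^t)$, where $\ell^t=f^t\circ U^t$. Its regret against a fixed meta model $\boldsymbol u$ is

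$$R_T(\boldsymbol u)=\sum_{t=1}^T\left(\ell^t(\boldsymbol\theta^t)-\ell^t(\boldsymbol u)\right).$$

MOML (Acar et al., 2021a) achieves sublinear regret while keeping only a fixed-size state in place of past tasks. The main theorem of that paper is an $O(\sqrt T)$ bound for convex losses (their Theorem 1). Its full form (their Theorem 3) is

$$R_T(\boldsymbol\theta^*)\le\alpha\|\boldsymbol\theta^*\|^2+\frac3\alpha\sum_{t=1}^T\|\nabla\ell^t(\boldsymbol\theta^t)\|^2,\tag{1}$$

where $\alpha>0$ is the regularization parameter and $\boldsymbol\theta^*$ minimizes the total loss.

The original proof, which is the only one we know, tracks a potential with three terms. It needs two per-round lemmas, with weights matched so that the errors of one are absorbed by the other. It also needs an auxiliary identity, which is checked by expanding both sides as polynomials in the new model. We avoid these steps by solving the recursion before estimating anything.

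**Contributions.**

- We prove a stronger form of Eq. 1 from a closed form for the iterates and the inequality $2\langle\boldsymbol a,\boldsymbol x\rangle-\|\boldsymbol x\|^2\le\|\boldsymbol a\|^2$. There is no potential to design and there are no weights to tune.
- We show that the resulting constant $5/4$ cannot be lowered.
- We derive the nonconvex IID guarantee (their Theorems 2 and 5) from the same closed form and the mean value theorem. The original argument uses five lemmas.

### 1.1. Related Work

**MOML.** The closest work is Acar et al. (2021a), whose regularizer has the same form as that of FedDyn (Acar et al., 2021b). We keep two ideas from their analysis. The first is to compare both $\boldsymbol\theta^t$ and the competitor with the next model $\boldsymbol\theta^{t+1}$. The second is their observation that a combination of the states moves by plain gradient steps (their Eq. 13 and Lemma 4). Our Lemma 1 is a summed version of that observation, with the auxiliary state eliminated. We prove it directly and use none of their results.

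**Implicit updates.** Evaluating gradients at the next model, and splitting the regret there, is standard in implicit online learning (Kulis & Bartlett, 2010; McMahan, 2010; Campolongo & Orabona, 2020; Chen & Orabona, 2023).

**Unconstrained gradient methods.** On linear losses, the total loss of unconstrained gradient descent can be written exactly using the squared sum of its gradients (see Streeter & McMahan, 2012, Lemma 2). Our convex proof extends this calculation to MOML. Our nonconvex proof, like the original one, measures progress along a virtual sequence, as in perturbed iterate analysis (Mania et al., 2015; Stich & Karimireddy, 2019).

## 2. Method

All losses are differentiable. Besides the model, MOML stores a gradient $\boldsymbol\lambda^{t-1}$ and a center $\boldsymbol w^t$.

> **Algorithm 1** MOML (Acar et al., 2021a)
>
> **Input:** $T$, $\alpha>0$, $\boldsymbol\theta^1=\boldsymbol w^1=\boldsymbol\lambda^0=\mathbf 0$.
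>
> **for** $t=1,\dots,T$ **do**
>
> 1. Play $\boldsymbol\theta^t$ and receive $\ell^t$.
> 2. Obtain $\boldsymbol\theta^{t+1}$ by optimizing $\ell^t(\boldsymbol\theta)-\langle\boldsymbol\lambda^{t-1},\boldsymbol\theta\rangle+\frac\alpha2\|\boldsymbol\theta-\boldsymbol w^t\|^2$.
> 3. Set $\boldsymbol\lambda^t=\nabla\ell^t(\boldsymbol\theta^{t+1})$ and $\boldsymbol w^{t+1}=\frac12\left(\boldsymbol w^t+\boldsymbol\theta^{t+1}-\frac1\alpha\boldsymbol\lambda^t\right)$.
>
> **end for**

For $1\le t\le T$, we denote the gradient at the played model, and the sum and difference of the stored gradients, by

$$\boldsymbol g^t=\nabla\ell^t(\boldsymbol\theta^t),\qquad \boldsymbol s^t=\boldsymbol\lambda^1+\dots+\boldsymbol\lambda^t,\qquad \boldsymbol d^t=\boldsymbol\lambda^t-\boldsymbol\lambda^{t-1}.$$

We set $\boldsymbol s^0=\boldsymbol d^0=\boldsymbol g^{T+1}=\mathbf 0$. Sums over $t$ run from $1$ to $T$.

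## 3. Proof

### 3.1. Convex Analysis

We treat the inner optimization exactly as the original analysis does.

**Assumption 1** *(Stationary point) The objective in step 2 has zero gradient at $\boldsymbol\theta^{t+1}$, that is,*

$$\alpha(\boldsymbol\theta^{t+1}-\boldsymbol w^t)=-\boldsymbol d^t.\tag{2}$$

**Theorem 1** *Let $\ell^1,\dots,\ell^T$ be convex and possibly adversarial. Under Assumption 1, for every $\boldsymbol u\in\mathbb R^n$,*

$$R_T(\boldsymbol u)\le\alpha\|\boldsymbol u\|^2+\frac1{4\alpha}\sum_t\left(\|\boldsymbol g^t\|^2+\|\boldsymbol g^t-\boldsymbol g^{t+1}\|^2\right)\le\alpha\|\boldsymbol u\|^2+\frac5{4\alpha}\sum_t\|\boldsymbol g^t\|^2.$$

The choice $\boldsymbol u=\boldsymbol\theta^*$ implies Eq. 1. If gradient norms are at most $G$, then $\alpha=\sqrt T$ gives regret at most $\sqrt T\left(\|\boldsymbol\theta^*\|^2+\frac54G^2\right)$.

**Proof.** We use the following closed form, which is verified below.

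**Lemma 1** *Under Assumption 1, with or without convexity, $2\alpha\boldsymbol\theta^{t+1}=-(\boldsymbol s^t+\boldsymbol d^t)$ for $0\le t\le T$.*

Convexity at $\boldsymbol\theta^t$ and at $\boldsymbol\theta^{t+1}$ gives

$$\ell^t(\boldsymbol\theta^t)-\ell^t(\boldsymbol u)\le\langle\boldsymbol g^t,\boldsymbol\theta^t-\boldsymbol\theta^{t+1}\rangle+\langle\boldsymbol\lambda^t,\boldsymbol\theta^{t+1}-\boldsymbol u\rangle.$$

Multiply by $4\alpha$, substitute Lemma 1 and sum over rounds:

$$4\alpha R_T(\boldsymbol u)\le2\sum_t\langle\boldsymbol g^t,\boldsymbol\lambda^t+\boldsymbol d^t-\boldsymbol d^{t-1}\rangle-2\sum_t\langle\boldsymbol\lambda^t,\boldsymbol s^t+\boldsymbol d^t\rangle-4\alpha\langle\boldsymbol u,\boldsymbol s^T\rangle.\tag{3}$$

Summing the identity $2\langle\boldsymbol a,\boldsymbol a-\boldsymbol b\rangle=\|\boldsymbol a\|^2-\|\boldsymbol b\|^2+\|\boldsymbol a-\boldsymbol b\|^2$ along the sequences $\boldsymbol s^t$ and $\boldsymbol\lambda^t$ gives

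$$2\sum_t\langle\boldsymbol\lambda^t,\boldsymbol s^t\rangle=\|\boldsymbol s^T\|^2+\sum_t\|\boldsymbol\lambda^t\|^2,\qquad 2\sum_t\langle\boldsymbol\lambda^t,\boldsymbol d^t\rangle=\|\boldsymbol\lambda^T\|^2+\sum_t\|\boldsymbol d^t\|^2.$$

Insert these in Eq. 3, drop $-\|\boldsymbol\lambda^T\|^2$, and collect the terms in $\boldsymbol s^T$, in $\boldsymbol\lambda^t$ and in $\boldsymbol d^t$, using $\boldsymbol d^0=\boldsymbol g^{T+1}=\mathbf 0$:

$$\begin{aligned}4\alpha R_T(\boldsymbol u)\le{}&\Big(2\langle-2\alpha\boldsymbol u,\boldsymbol s^T\rangle-\|\boldsymbol s^T\|^2\Big)+\sum_t\Big(2\langle\boldsymbol g^t,\boldsymbol\lambda^t\rangle-\|\boldsymbol\lambda^t\|^2\Big)\\&+\sum_t\Big(2\langle\boldsymbol g^t-\boldsymbol g^{t+1},\boldsymbol d^t\rangle-\|\boldsymbol d^t\|^2\Big).\end{aligned}$$

Each bracket has the form $2\langle\boldsymbol a,\boldsymbol x\rangle-\|\boldsymbol x\|^2$, so it is at most $\|\boldsymbol a\|^2$. This proves the first bound. The second follows from $\|\boldsymbol g^t-\boldsymbol g^{t+1}\|^2\le2\|\boldsymbol g^t\|^2+2\|\boldsymbol g^{t+1}\|^2$. □

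**Proof of Lemma 1.** The case $t=0$ is the initialization. For $t\ge1$, step 3 and Eq. 2 give $2\alpha(\boldsymbol w^{t+1}-\boldsymbol w^t)=-\boldsymbol\lambda^t-\boldsymbol d^t$. Summing over earlier rounds yields $2\alpha\boldsymbol w^t=-\boldsymbol s^{t-1}-\boldsymbol\lambda^{t-1}$. By Eq. 2 again,

$$2\alpha\boldsymbol\theta^{t+1}=-\boldsymbol s^{t-1}-\boldsymbol\lambda^{t-1}-2\boldsymbol d^t=-\boldsymbol s^t-\boldsymbol d^t.\qquad\square$$

The proof of the main theorem is now complete. The next two subsections are further uses of Lemma 1.

### 3.2. Tightness

**Proposition 1** *For every $\alpha,G>0$ and every even $T$, there are linear losses on $\mathbb R$ with $|g^t|=G$ such that $\theta^*=0$ minimizes the total loss and*

$$R_T(\theta^*)=\frac{(5T-6)G^2}{4\alpha}.$$

Letting $T$ grow shows that no constant below $5/4$ can replace $3$ in Eq. 1.

**Proof.** Take $\ell^t(\theta)=(-1)^{t+1}G\theta$. These losses sum to zero, and $\lambda^t=(-1)^{t+1}G$. Lemma 1 gives $\theta^1=0$ and $\theta^2=-G/\alpha$. After that, $\theta^t=G/\alpha$ in odd rounds and $\theta^t=-3G/(2\alpha)$ in even rounds. The first pair of rounds therefore costs $G^2/\alpha$, and each of the other $T/2-1$ pairs costs $5G^2/(2\alpha)$. □

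### 3.3. Nonconvex Analysis

Now let the tasks be drawn IID from a distribution on a collection $\mathcal T$, with each model $\boldsymbol\theta^t$ computed from earlier tasks only. Write $\ell_\tau=f^\tau\circ U^\tau$ for the loss of task $\tau$. Let $F(\boldsymbol\theta)=E_\tau[\ell_\tau(\boldsymbol\theta)]$ and $\Delta=F(\boldsymbol\theta^1)-\inf F$, both taken to be finite.

**Assumption 2** *(Bounded gradients and smoothness) For each $\tau\in\mathcal T$, the map $\nabla\ell_\tau$ is $L$-Lipschitz and has norm at most $G$ everywhere.*

By dominated convergence $\nabla F=E_\tau[\nabla\ell_\tau]$, so $\nabla F$ has the same two properties.

**Theorem 2** *Under Assumptions 1 and 2, with IID tasks,*

$$\sum_tE\|\nabla F(\boldsymbol\theta^t)\|^2\le2\alpha\Delta+\frac{4TG^2L}{\alpha}.$$

This implies the bound $4\alpha\Delta+TG^2L^2/\alpha^2+11TG^2L/(2\alpha)$ of Acar et al. (2021a, Theorem 5). With $\alpha=\sqrt T$, our bound equals $\sqrt T(2\Delta+4G^2L)$.

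**Proof.** Let $\boldsymbol z^t=-\boldsymbol s^t/(2\alpha)$, so that $\boldsymbol z^0=\boldsymbol\theta^1$. By the mean value theorem, some point $\boldsymbol\xi^t$ on the segment from $\boldsymbol z^{t-1}$ to $\boldsymbol z^t$ satisfies

$$\langle\nabla F(\boldsymbol\xi^t),\boldsymbol\lambda^t\rangle=2\alpha\left(F(\boldsymbol z^{t-1})-F(\boldsymbol z^t)\right).$$

Since $\|\boldsymbol\lambda^t\|\le G$ and $\|\boldsymbol d^t\|\le2G$, Lemma 1 gives

$$2\alpha\|\boldsymbol\theta^t-\boldsymbol\xi^t\|\le\|\boldsymbol d^{t-1}\|+\|\boldsymbol\lambda^t\|\le3G,\qquad 2\alpha\|\boldsymbol\theta^t-\boldsymbol\theta^{t+1}\|=\|\boldsymbol\lambda^t+\boldsymbol d^t-\boldsymbol d^{t-1}\|\le5G.$$

Assumption 2 then yields

$$\begin{aligned}\langle\nabla F(\boldsymbol\theta^t),\boldsymbol g^t\rangle&=\langle\nabla F(\boldsymbol\xi^t),\boldsymbol\lambda^t\rangle+\langle\nabla F(\boldsymbol\theta^t)-\nabla F(\boldsymbol\xi^t),\boldsymbol\lambda^t\rangle+\langle\nabla F(\boldsymbol\theta^t),\boldsymbol g^t-\boldsymbol\lambda^t\rangle\\&\le2\alpha\left(F(\boldsymbol z^{t-1})-F(\boldsymbol z^t)\right)+\frac{3G^2L}{2\alpha}+\frac{5G^2L}{2\alpha}.\end{aligned}$$

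For every realization of the tasks, the right sides sum to at most $2\alpha\Delta+4TG^2L/\alpha$. The task in round $t$ is independent of $\boldsymbol\theta^t$, so the left side has expectation $E\|\nabla F(\boldsymbol\theta^t)\|^2$. □

## 4. Conclusion

The model of MOML is a scaled sum of stored gradients, corrected by their latest difference. In the convex bound, the sum produces the usual gradient descent terms, and the correction adds the squared variation of the gradients. Like the guarantees they strengthen, our results assume that each inner problem is solved to stationarity.

## References

Acar, D. A. E., Zhu, R., and Saligrama, V. Memory efficient online meta learning. In *ICML*, PMLR 139:32–42, 2021a.

Acar, D. A. E., Zhao, Y., Matas Navarro, R., Mattina, M., Whatmough, P. N., and Saligrama, V. Federated learning based on dynamic regularization. In *ICLR*, 2021b. arXiv:2111.04263.

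Campolongo, N. and Orabona, F. Temporal variability in implicit online learning. In *NeurIPS*, 2020.

Chen, K. and Orabona, F. Generalized implicit follow-the-regularized-leader. In *ICML*, 2023. arXiv:2306.00201.

Finn, C., Rajeswaran, A., Kakade, S., and Levine, S. Online meta-learning. In *ICML*, 2019. arXiv:1902.08438.

Kulis, B. and Bartlett, P. L. Implicit online learning. In *ICML*, 2010.

Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., and Jordan, M. I. Perturbed iterate analysis for asynchronous stochastic optimization. arXiv:1507.06970, 2015.

McMahan, H. B. A unified view of regularized dual averaging and mirror descent with implicit updates. arXiv:1009.3240, 2010.

Stich, S. U. and Karimireddy, S. P. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

Streeter, M. and McMahan, H. B. No-regret algorithms for unconstrained online convex optimization. In *NeurIPS*, 2012. arXiv:1211.2260.
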